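# The Query Complexity of Compatible Reward Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference feedback lets a learner recover a reward function that nobody has written down, but every comparison costs human time. We study how many Bradley-Terry comparisons between trajectories are needed to identify the set of compatible rewards up to error $\varepsilon$. For $S$ states, $A$ actions, and horizon $H$, Drago, Mussi, and Metelli (2026) obtain the bound $\widetilde O(S^4A^4H/(\varepsilon^2V_*^2))$, where $V_*$ is the index of the optimal query basis. We show that the minimax query complexity is $\widetilde\Theta(S^2A^2/(\varepsilon^2V_*)+SAH)$. First, we prove lower bounds that depend on both the index and the reward range. They show that a polynomial horizon factor in the leading term is unavoidable for offline algorithms and for algorithms that compare one stage at a time. Then, we give an online algorithm that measures many stages in each comparison and knows neither the index nor the range. Its terms of order $\varepsilon^{-2}$ are optimal up to universal constants, and its remaining term is optimal up to one logarithmic factor.

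## 1. Introduction

In reinforcement learning, the task is specified by a reward function. When a good reward is hard to design, it can be learned from a person who compares pairs of trajectories (Christiano et al., 2017). The usual description of such a labeler is the *Bradley-Terry* model (BT, Bradley & Terry, 1952):

$$\mathbb P(\tau\succ\tau')=\sigma\Big(\sum_{h=1}^H r_h(s_h,a_h)-\sum_{h=1}^H r_h(s'_h,a'_h)\Big),\qquad \sigma(z)=\frac1{1+e^{-z}}.\tag{1}$$

A reward that will be reused in other environments must be accurate everywhere, including where the current optimal policy never goes. Drago et al. (2026) formalize this goal as *compatible reward identification*. Their algorithm `SERE` handles each stage separately. It selects a chain of comparisons through the state-action pairs, samples it, and solves a linear system. Their main guarantee (Theorem C.1, built on Lemma 5.2 and Theorem 5.5) is a query complexity of

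$$\widetilde O\left(\frac{S^4A^4H\ln(1/\delta)}{\varepsilon^2V_*^2}\right),\tag{2}$$

where $\delta$ is the failure probability and $V_*\le 1/4$ is the smallest variance of a comparison in the best chain. They give no lower bound in terms of $\varepsilon$, $\delta$, or $V_*$.

The factor $H$ in Equation (2) looks natural, since there are $H$ unrelated reward tables to learn. However, two trajectories may differ at every stage, so one answer can carry information about all the tables. The obstacle is that such trajectories usually have very different returns. The answer is then almost deterministic and reveals little. We show how to keep these comparisons balanced while the reward is being learned.

**Original Contributions.** We work in the model of Drago et al. (2026) and determine its query complexity.

- We give an algorithm (Theorem 5.6) that, for every $\varepsilon\le1$, replaces Equation (2) with
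$$\widetilde O\left(\frac{S^2A^2}{\varepsilon^2V_*}+SAH\right).\tag{3}$$
Its full guarantee depends on a finer quantity, the *length* of the reward, and can be exponentially smaller than Equation (3).
- We prove a minimax lower bound in terms of the index and the reward range (Theorem 4.1). It matches the terms of order $\varepsilon^{-2}$ up to universal constants. A factor $\ln(SAH/\delta)$ remains between the bounds in the additive term.
- We show that both features of the algorithm are needed (Theorem 4.2). Comparing one stage at a time costs a factor $H$ in the leading term. For a constant reward range, choosing the queries offline costs at least a factor $\sqrt H$.

Proofs missing from the main text are in Appendix A. Appendix B discusses earlier work and the origin of the tools we use.

## 2. Setting

This section fixes the notation and the feedback model.

**Notation.** We write $[\![m]\!]:=\{1,\dots,m\}$, $n:=SA\ge2$, and $L:=\ln(nH/\delta)$. The letter $C$ denotes a universal constant that may change between occurrences. The symbols $O,\Omega,\Theta$ hide only universal constants, and a tilde also hides logarithmic factors.

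**Markov Decision Processes.** We identify the state-action pairs with $[\![n]\!]$. A reward $r$ assigns a value $r_h(i)\in[0,R]$ to each stage $h\in[\![H]\!]$ and pair $i\in[\![n]\!]$. As in Drago et al. (2026), every sequence in $[\![n]\!]^H$ is a trajectory that the learner may display, so the transition probabilities play no role.

**Preference Generation.** In each round, the learner displays two trajectories and receives one bit. Conditionally on the past and on the displayed pair, this bit equals $1$ with the probability in Equation (1).

## 3. Queries and Learning Problem

This section describes the available queries, the objective, and our measure of difficulty.

**Queries.** Let $\mathbf b(\tau)\in\{0,1\}^{H\times n}$ indicate the pair that $\tau$ visits at each stage. We identify a query $(\tau,\tau')$ with $q=\mathbf b(\tau)-\mathbf b(\tau')$. Its *value* is $\langle q,r\rangle$, and its answer has mean $\sigma(\langle q,r\rangle)$. Its *support* is the set of stages at which $\tau$ and $\tau'$ differ. A vector is a query exactly when each of its $H$ rows is zero or a difference of two canonical basis vectors. Hence, *every signed sum of queries with pairwise disjoint supports is a query*.

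We call $u=(h,i)$ an *item* and set $x_u:=r_h(i)-r_h(1)$. For items $u=(h,i)$ and $v=(h',j)$, the vector

$$q_{uv}:=(e_{h,i}-e_{h,1})-(e_{h',j}-e_{h',1})$$

is a query with value $x_u-x_v$ and support contained in $\{h,h'\}$. Thus, all $nH$ items can be compared on one scale.

**Learning Problem.** Two rewards induce the same preferences exactly when they differ by a constant at each stage. The Hausdorff distance, in the sup norm, between the compatible reward sets of $r$ and $\widehat r$ is therefore

$$\mathcal H(r,\widehat r)=\max_{h\in[\![H]\!]}\ \min_{c\in\mathbb R}\ \|r_h-\widehat r_h-c\mathbf 1\|_\infty.\tag{4}$$

**Definition 3.1** (PAC Algorithm). *An algorithm is $(\varepsilon,\delta)$-PAC on a class of rewards if, for every $r$ in the class, it stops almost surely and its output satisfies $\mathcal H(r,\widehat r)\le\varepsilon$ with probability at least $1-\delta$. We denote its number of queries by $N$.*

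An algorithm is *offline* if it chooses all its queries before seeing any answer. It is *stagewise* if the support of each query has at most one stage. For example, `SERE` is stagewise.

**Index and Length.** The *gaps* of a finite family of real numbers are the differences between its consecutive distinct values. The optimal chain of a stage compares neighbors in the reward order, so its index is $\sigma'(g)$, where $g$ is the largest gap of that stage ($g=0$ for a constant stage). We let $V_*$ be the smallest of these indices over the stages.

For $g\ge0$, define $\psi(g):=2\sinh(g/2)$. This function is convex, vanishes at $0$, and satisfies $\psi(g)\ge g$. In particular, it is superadditive and $\psi(g)/g$ is non-decreasing. For $g,s\ge0$, direct calculation gives

$$1/\sigma'(g)=2+2\cosh g=4+\psi(g)^2,\tag{5}$$

$$\psi(g+s)=e^{s/2}\big(\psi(g)+e^{-g/2}(1-e^{-s})\big)\le e^{s/2}\big(\psi(g)+s\big).\tag{6}$$

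**Definition 3.2** (Length). *The length $\Lambda(y)$ of a finite family $y$ of real numbers is the sum of $\psi(g)$ over its gaps $g$. The length of the reward is $\Lambda_*:=\Lambda(x)$, where $x=(x_u)_u$ pools the items of all stages.*

Let $\mathfrak R(R,G)$ be the class of rewards in $[0,R]$ whose stages have all gaps at most $G$. Equivalently, these are the rewards in $[0,R]$ with $V_*\ge\sigma'(G)$. We take $R/(n-1)\le G\le R$, since otherwise one of the two constraints is redundant up to stagewise shifts. Set

$$W:=R\,\psi(G)/G.$$

**Lemma 3.3** (Properties of the Length). *(i) Every reward satisfies $\Lambda_*\le2(n-1)/\sqrt{V_*}$, and every $r\in\mathfrak R(R,G)$ satisfies $\Lambda_*\le2W$. (ii) If $\|y-x\|_\infty\le2$, then $\Lambda(y)\le C(1+\Lambda_*)$.*

The bounds in (i) do not grow with $H$. Pooling can also shorten the reward considerably, because one stage can fill the gaps of another. For instance, let $n=2$, let $R\le H$ be an integer, and let $r_h=(0,\min\{h,R\})$. Then $1/V_*\ge e^R$, whereas $\Lambda_*=R\psi(1)$.

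## 4. Lower Bounds

Throughout this section, $R\ge1$, $R/(n-1)\le G\le R$, $\varepsilon\le1/100$, and $\delta\le1/8$.

**Theorem 4.1** (Lower Bound, All Algorithms). *Every algorithm that is $(\varepsilon,\delta)$-PAC on $\mathfrak R(R,G)$ satisfies*

$$\sup_{r\in\mathfrak R(R,G)}\mathbb E_r[N]=\Omega\left(\frac{W^2\ln(1/\delta)}{\varepsilon^2}+\frac{nL}{\varepsilon^2}+nH\ln\frac R\varepsilon\right).\tag{7}$$

The first term is the cost of learning the overall scale of the reward. The second is the cost of making all entries accurate at once, given that a query involves at most two entries per stage. The third counts the bits needed to describe the output.

**Theorem 4.2** (Lower Bound, Restricted Algorithms). *In the setting of Theorem 4.1, the supremum is $\Omega\big(H(W^2\ln(1/\delta)+nL)/\varepsilon^2\big)$ for stagewise algorithms and $\Omega\big(R\sqrt H\,nL/\varepsilon^2\big)$ for offline algorithms.*

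In particular, no better choice of chain or estimator can remove the factor $H$ from `SERE`.

## 5. Upper Bound

Section 5.1 turns preferences into unbiased linear measurements and shows how to take many of them at once. Section 5.2 builds the algorithm from these measurements. The *cost* of a procedure is its number of queries.

### 5.1. From Preferences to Linear Measurements

To *read* a query, ask it repeatedly until both answers have appeared. Attach the $j$-th answer to the $j$-th point of an independent Poisson process of rate one. Let $T_0$ and $T_1$ be the first points carrying the answers $0$ and $1$, and return $\ln(T_0/T_1)$. This combines the idea behind the unbiased log-odds estimator of Mendo (2024) with the exponential clocks of Huber (2017).

**Lemma 5.1** (Reading). *Reading a query of value $\theta$ has expected cost at most $2+2\cosh\theta$. It returns $\theta+\xi$, where $\xi$ has the standard logistic law. In particular, $\mathbb E\xi=0$, $\mathbb E\xi^2=\pi^2/3<4$, and $\mathbb Ee^{\pm\xi/2}=\pi/2$.*

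*Proof.* Let $p=\sigma(\theta)$. By Poisson thinning, $E_1:=pT_1$ and $E_0:=(1-p)T_0$ are independent exponential variables of mean one. The output is $\theta+\ln(E_0/E_1)$. The last term is standard logistic, and $\mathbb E(E_0/E_1)^{\pm1/2}=\Gamma(3/2)\Gamma(1/2)=\pi/2$. The expected cost is at most $1/p+1/(1-p)=2+2\cosh\theta$. $\square$

The value of a query now affects the cost of a measurement but not its error. We can therefore add up many small queries with random signs and read the sum without introducing bias. The *load* of a list of queries is the largest number of its members, counted with repetition, whose supports contain the same stage.

**Lemma 5.2** (Joint Reading). *Let $q_1,\dots,q_m$ be a list with load at most $\Delta$, where $\Delta\ge1$, and supports of size at most two. Let $\theta_j$ be the value of $q_j$, and suppose that bounds $b_j\ge|\theta_j|$ are known. There is a procedure of expected cost $O(\Delta+\sum_j\psi(b_j)^2)$ that returns $Z_1,\dots,Z_m$ such that, for every fixed $a\in\mathbb R^m$,*

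$$\Big\|\max_{k\le m}\Big|\sum_{j\le k}a_j(Z_j-\theta_j)\Big|\,\Big\|_{L^2}\le11\|a\|_2.\tag{8}$$

The next lemma is a version of the median trick. It converts bounds on second moments and expected costs into high-probability guarantees.

**Lemma 5.3** (Amplification). *Consider a procedure of expected cost at most $T$ that estimates a vector whose coordinates are divided into $p$ groups. Suppose that, for each group, all its coordinates have error at most $\alpha$ with probability at least $7/8$. For any $\gamma\le1/2$, there is a procedure that does not need to know $T$ and, with probability at least $1-\gamma$, has cost $O(T\ln(p/\gamma))$ and error at most $\alpha$ in every coordinate.*

### 5.2. Algorithm and Query Complexity

We say that $y\in\mathbb R^{H\times n}$ is *$\eta$-accurate* if $\|y-x-c\mathbf 1\|_\infty\le\eta$ for some $c\in\mathbb R$. By Equation (4), this implies $\mathcal H(r,y)\le\eta$. Our algorithm, `JointRewardEstimation` (`JRE`), computes a $1$-accurate vector and then repeatedly halves the error.

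> **Algorithm 1:** `JRE`.
>
> **Input:** $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$
> 1. $y\leftarrow$ `Initialize`$(\delta)$, and $J\leftarrow\lceil\log_2(1/\varepsilon)\rceil$
> 2. **for** $i=J,J-1,\dots,1$ **do** $y\leftarrow$ `Refine`$\big(y,\,2^{i-J},\,\delta/(4i^2)\big)$
>
> **Return:** $\widehat r=y$

**Initialization.** A *test* of $u$ against $v$ asks $q_{uv}$ exactly $\lceil1250\ln(8n^2H^2/\delta)\rceil$ times. It returns $z=\sigma^{-1}(\widehat p)\in[-\infty,\infty]$, where $\widehat p$ is the frequency of the answer $1$.

`Initialize` maintains an ordered list of items called *anchors*, starting from one arbitrary item. Every other item $u$ is processed by binary search on the current list. When $u$ is tested against an anchor $v$:

- if $z>3/2$, the search moves right, and if $z<-3/2$, it moves left;
- otherwise, the search stops and $u$ is *attached* to $v$ with offset $z$.

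If the search ends without an attachment, $u$ is inserted as a new anchor at the position found.

The positions of the anchors relative to the leftmost one are then estimated by the following trial. Read the difference between each two consecutive anchors once, obtaining $Y_1,Y_2,\dots$, and set $\widehat U:=\sum_ke^{Y_k/2}$. Average $\lceil128\,\widehat Ue^{-Y_k/2}\rceil$ fresh readings of the $k$-th difference, and return the partial sums of these averages.

We amplify this trial with one group and failure probability $\delta/4$. An attached item receives the estimated position of its anchor plus its offset.

**Lemma 5.4** (Initialization). *With probability at least $1-\delta/2$, `Initialize` returns a $1$-accurate vector at cost $O\big(\Lambda_*^2\ln(1/\delta)+nHL\ln(2+R)\big)$.*

**Refinement.** The procedure `Refine`$(y,\eta,\gamma)$ sets $w:=1+\Lambda(y)$ and $t:=\lceil2^{15}/\eta^2\rceil$. It scans the items in non-decreasing order of $y$ and divides them into consecutive *blocks*. The next item joins the current block if the enlarged block, with $m$ items, would have $y$-diameter at most

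$$\max\big\{\eta,\ \min\{1,\ n/(wm)\}\big\}.\tag{9}$$

Otherwise, the item starts a new block. Denote the blocks by $B_1,\dots,B_K$, their sizes by $m_k$, and their $y$-diameters by $d_k$. Let $\ell_k:=\min_{B_{k+1}}y-\min_{B_k}y$ for $k<K$, and let $\ell_K:=1$. Let $\mu_k$ be the unknown mean of $x$ over $B_k$. For $u\in B_k$, we have $x_u-\mu_1=(x_u-\mu_k)+(\mu_k-\mu_1)$, and we estimate the two terms separately.

- *Local trial.* Draw $t$ independent uniform permutations $\pi$ of every block $B_k$. For each permutation and each $u\in B_k$, put $q_{u,\pi(u)}$ in a list, with bound $d_k+2\eta$. Apply Lemma 5.2 to the whole list. Estimate $x_u-\mu_k$ by the average of the $t$ outputs whose first item is $u$.
- *Global trial.* For $k<K$, let $\beta_k:=\psi(\ell_k)+\psi(\ell_{k+1})$ and $t_k:=\lceil4tw/\beta_k\rceil$. For each $k$, draw fresh independent uniform orderings of $B_{k+1}$ and $B_k$. Repeat them cyclically to obtain sequences $u_1,\dots,u_{t_k}$ and $v_1,\dots,v_{t_k}$. Put the queries $q_{u_jv_j}$ in a list, with bound $\ell_k+d_{k+1}+2\eta$. Apply Lemma 5.2 to the whole list, ordered by $k$. Average the $t_k$ outputs to estimate $\mu_{k+1}-\mu_k$, and take partial sums to estimate every $\mu_k-\mu_1$.

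We amplify the local trial with $nH$ groups and the global trial with one group, each with failure probability $\gamma/2$. For each item, `Refine` returns the sum of the two estimates.

The threshold in Equation (9) balances two costs. Blocks must be narrow, so that many differences within blocks fit in one query. They must also be well populated, so that comparisons between blocks do not overload any stage.

**Lemma 5.5** (Refinement). *Let $\eta\in(0,1]$ and $\gamma\le1/2$, and let $y$ be $\eta$-accurate. With probability at least $1-\gamma$, `Refine`$(y,\eta,\gamma)$ returns an $\eta/2$-accurate vector at cost*

$$O\left(\frac{\Lambda_*^2\ln(1/\gamma)}{\eta^2}+\Big(\frac n{\eta^2}+nH\Big)\ln\frac{nH}\gamma\right).$$

We can now state the main result.

**Theorem 5.6** (Query Complexity of `JRE`). *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. For every reward with entries in $[0,R]$, with probability at least $1-\delta$, `JRE` returns $\widehat r$ with $\mathcal H(r,\widehat r)\le\varepsilon$ after*

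$$O\left(\frac{\Lambda_*^2\ln(1/\delta)}{\varepsilon^2}+\frac{nL}{\varepsilon^2}+nHL\ln\frac{2+R}\varepsilon\right)\tag{10}$$

*queries. The algorithm does not use $R$, $V_*$, or $\Lambda_*$.*

Since $\Lambda_*^2\le4n^2/V_*$, this proves Equation (3). Let $N^*$ be the infimum of $\sup_r\mathbb E_r[N]$ over the algorithms that are $(\varepsilon,\delta)$-PAC on a given class.

**Corollary 5.7** (Minimax Query Complexity). *Under the assumptions of Section 4, Equation (7) determines $N^*$ on $\mathfrak R(R,G)$ up to a factor $O(L)$. If also $\varepsilon^2H\ln(R/\varepsilon)\le1$, then*

$$N^*=\Theta\left(\frac{W^2\ln(1/\delta)+SA\ln(SAH/\delta)}{\varepsilon^2}\right).$$

*Without this additional condition, the following hold.*

1. *On the rewards with $V_*\ge V$ and unrestricted range, where $V\le1/6$, we have $N^*=\widetilde\Theta\big(S^2A^2/(\varepsilon^2V)+SAH\big)$.*
2. *On all rewards in $[0,R]$, we have $N^*=\widetilde\Theta\big((e^R+SA)/\varepsilon^2+SAH\big)$.*

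*Proof.* Stop `JRE` if it reaches the budget in Equation (10) with $\Lambda_*$ replaced by $2W$. By Lemma 3.3, it remains PAC on $\mathfrak R(R,G)$. Comparing this budget with Equation (7) gives the first two claims. For case 1, let $\sigma'(G)=V$. Up to stagewise shifts, the class is $\mathfrak R((n-1)G,G)$. Here $G\ge1$ and $W^2=(n-1)^2(1/V-4)=\Theta(n^2/V)$. For case 2, take $G=R$, so that $W^2=\psi(R)^2=\Theta(e^R)$. $\square$

## 6. Conclusions

We determined the minimax query complexity of compatible reward identification under the BT model, up to constants at high accuracy and up to one logarithmic factor in general. Relative to Equation (2), the exponents of $SA$ and $1/V_*$ are halved, and the horizon enters the terms of order $\varepsilon^{-2}$ only through $\ln H$. This last gain requires queries that are chosen online and involve several stages.

**Future Work.** We do not know how much of the factor $L$ in the last term of Equation (10) is necessary. Our optimality statements are minimax, and the best bound for each individual reward remains open. Like Drago et al. (2026), we let the learner display arbitrary trajectories. If only trajectories consistent with the dynamics are allowed, fewer stages can be combined, and the dependence on $H$ may change.

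## References

- Ball, K. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.*, 97, 1986.
- Bradley, R. A. and Terry, M. E. Rank analysis of incomplete block designs: I. *Biometrika*, 39, 1952.
- Chen, Y. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821, 2023.
- Chierichetti, F., Giacchini, M., Kumar, R., Lattanzi, S., Panconesi, A., Tani, E., and Tomkins, A. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.
- Christiano, P., Leike, J., Brown, T., Martic, M., Legg, S., and Amodei, D. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.
- Drago, S., Mussi, M., and Metelli, A. M. Online compatible reward identification from preference feedback. *ICML*, 2026.
- Fiez, T., Jain, L., Jamieson, K., and Ratliff, L. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.
- Graßhoff, U. and Schwabe, R. Optimal design for the Bradley-Terry paired comparison model. *Stat. Methods Appl.*, 17, 2008.
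- Hendrickx, J. M., Olshevsky, A., and Saligrama, V. Graph resistance and learning from pairwise comparisons. *ICML*, 2019.
- Hotelling, H. Some improvements in weighing and other experimental techniques. *Ann. Math. Statist.*, 15, 1944.
- Huber, J. and Zwerina, K. The importance of utility balance in efficient choice designs. *J. Marketing Research*, 33, 1996.
- Huber, M. A Bernoulli mean estimate with known relative error distribution. *Random Structures & Algorithms*, 50, 2017.
- Jerrum, M., Valiant, L., and Vazirani, V. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 43, 1986.
- Jun, K.-S., Jain, L., Mason, B., and Nassif, H. Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*, 2021.
- Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.
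- Mason, B., Jun, K.-S., and Jain, L. An experimental design approach for regret minimization in logistic bandits. *AAAI*, 2022.
- Mendo, L. Estimating odds and log odds with guaranteed accuracy. arXiv:2404.17705, 2024.
- Street, D. J. and Burgess, L. Optimal and near-optimal pairs for the estimation of effects in 2-level choice experiments. *J. Statist. Plann. Inference*, 118, 2004.
- Zhao, Y. and Jun, K.-S. Towards optimality in active preference learning. arXiv:2602.01581, 2026.

## A. Omitted Proofs

### A.1. Proof of Lemma 3.3

(i) The restriction of $x$ to stage $h$ is a translate of $r_h$ that contains $0$. A stage containing the largest $x_u$ therefore divides $[0,\max x]$ into gaps of that stage. The other items only subdivide these gaps, which cannot increase the sum of $\psi$, by superadditivity. The same argument applies to $[\min x,0]$. Hence, $\Lambda_*\le2\max_h\Lambda(r_h)$.

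Each stage has at most $n-1$ gaps, and each satisfies $\psi(g)\le V_*^{-1/2}$ by Equation (5). On $\mathfrak R(R,G)$, the gaps of a stage sum to at most $R$ and satisfy $\psi(g)\le g\psi(G)/G$. Both claims follow.

(ii) The range of $y$ is at most $\Lambda_*+4$, so its gaps of size at most $5$ contribute at most $(\Lambda_*+4)\psi(5)/5$. A gap $g>5$ of $y$ splits the items into a lower and an upper set. In $x$, the same two sets are separated by a gap $g'\ge g-4>1$. By Equation (6),

$$\psi(g)\le e^2(\psi(g')+4)\le5e^2\psi(g').$$

Different gaps of $y$ give different splits, and hence different gaps of $x$. Their total contribution is at most $5e^2\Lambda_*$. $\square$

### A.2. Proofs of Theorems 4.1 and 4.2

Let $T:=\sup_r\mathbb E_r[N]$, which we may assume finite. Let $\mathrm{kl}$ be the Bernoulli relative entropy. For the queries $q_1,\dots,q_N$ of the algorithm, define

$$I(r,r'):=\mathbb E_r\sum_{i=1}^N\mathrm{kl}\big(\sigma(\langle q_i,r\rangle),\sigma(\langle q_i,r'\rangle)\big).$$

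The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) states that $I(r,r')\ge\mathrm{kl}(\mathbb P_r(E),\mathbb P_{r'}(E))$ for every event $E$ determined by the run. Consequently,

$$I(r,r')\ge\mathbb P_r(E)\ln\frac1{\mathbb P_{r'}(E)}-\ln2.\tag{11}$$

Taylor's theorem for $\theta\mapsto\ln(1+e^\theta)$ gives

$$\mathrm{kl}(\sigma(\theta),\sigma(\theta'))\le\tfrac12(\theta-\theta')^2\max_{z\text{ between }\theta\text{ and }\theta'}\sigma'(z).\tag{12}$$

It suffices to prove each term of the lower bounds separately.

**The scale.** Let $k:=\lfloor R/G\rfloor$, so that $R/(2G)\le k\le n-1$. Let every stage of $r$ take exactly the values $0,G,\dots,kG$. Set

$$\alpha:=\frac{5\varepsilon}{kG}\le\frac1{10},\qquad r':=(1-\alpha)r,\qquad G':=(1-\alpha)G.$$

Both rewards belong to the class, and $\mathcal H(r,r')=5\varepsilon/2$. Applying Equation (11) to the event of success for $r$ gives

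$$I(r,r')\ge\tfrac78\ln(1/\delta)-\ln2\ge\tfrac12\ln(1/\delta).$$

Since $\alpha G\le\min\{1/20,G'/9\}$, Equation (6) gives $\psi(G)\le2\psi(G')$. Every query has values $\pm jG$ and $\pm jG'$ under the two rewards, with the same sign, for some integer $j\ge0$. If $j=0$, it contributes nothing to $I(r,r')$. Otherwise, by Equations (5) and (12) and superadditivity, it contributes at most

$$\frac{(j\alpha G)^2}{2\psi(jG')^2}\le\frac{(\alpha G)^2}{2\psi(G')^2}\le\frac{50\varepsilon^2}{k^2\psi(G)^2}\le\frac{200\varepsilon^2}{W^2}.$$

Thus, $T\ge W^2\ln(1/\delta)/(400\varepsilon^2)$.

For a stagewise algorithm, rescale only stage $h$. Only the queries supported on $h$ then contribute, so their expected number under $r$ obeys the same bound. Summing over $h$ gives the factor $H$.

**The entries.** In every stage, fix $\lceil n/2\rceil$ entries at $0,R/n,\dots,(\lceil n/2\rceil-1)R/n$. Call the other $D:=H\lfloor n/2\rfloor\ge nH/3$ entries *free*. Any assignment of values in $[0,R/2]$ to the free entries gives gaps at most $R/n\le G$, and hence a reward in the class. Two such rewards that differ by at least $5\varepsilon$ in some free entry are at distance at least $5\varepsilon/2$, so no output is correct for both.

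Fix $a\in[0,R/4]^D$. For $\omega\in\{0,1\}^D$, let $r^\omega$ have free entries $a+5\varepsilon\omega$. Let $E_\omega$ be the event of success for $r^\omega$, and let $\omega^j$ be $\omega$ with its $j$-th bit flipped. The events $E_\omega$ are disjoint, so $\sum_j\mathbb P_{r^\omega}(E_{\omega^j})\le\delta$. After reindexing, the average of $\mathbb P_{r^{\omega^j}}(E_\omega)$ over $(\omega,j)$ is at most $\delta/D$. Equation (11) and Jensen's inequality yield

$$2^{-D}\sum_\omega\sum_{j=1}^DI(r^\omega,r^{\omega^j})\ge D\Big(\frac78\ln\frac D\delta-\ln2\Big)\ge\frac D2\ln\frac D\delta\ge\frac{nHL}{12}.\tag{13}$$

By Equation (12), a query with $m$ nonzero free coordinates contributes at most $25m\varepsilon^2/8$ to the inner sum. Since $m\le2H$, we obtain $T=\Omega(nL/\varepsilon^2)$. For a stagewise algorithm, $m\le2$, and thus $T=\Omega(nHL/\varepsilon^2)$.

For an offline algorithm, the law of the list of queries does not depend on the reward. Since $|(\ln\sigma')'|\le1$, Equation (12) bounds the contribution of a query $q$ by $Cm\varepsilon^2\sigma'(\langle q,r^\omega\rangle)$. We now average over uniform $a\in[0,R/4]^D$.

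Every hyperplane section of the unit cube has volume at most $\sqrt2$ (Ball, 1986). Hence, for $m\ge1$, the variable $\langle q,r^\omega\rangle$ has density at most $4\sqrt2/(R\sqrt m)$. As $\int\sigma'=1$, the average contribution is at most $C\varepsilon^2\sqrt m/R\le C\varepsilon^2\sqrt H/R$. Equation (13) holds for every $a$, so $T=\Omega(R\sqrt H\,nL/\varepsilon^2)$.

**The bits.** Let the free entries range over the multiples of $5\varepsilon$ in $[0,R/2]$. This gives

$$M\ge\big(R/(10\varepsilon)\big)^D\ge(R/\varepsilon)^{D/2}\ge10$$

rewards. On each of them, Markov's inequality shows that the algorithm succeeds within $2T$ queries with probability at least $1/2-\delta\ge1/4$.

Once its internal randomness is fixed, the algorithm is a binary decision tree. This tree has at most $4^T$ leaves of depth at most $2T$, and each leaf is correct for at most one of the $M$ rewards. Summing the success probabilities gives $M/4\le4^T$. Therefore, $T=\Omega(nH\ln(R/\varepsilon))$. $\square$

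### A.3. Proof of Lemma 5.2

We partition the list into *bins*. Each query with $b_j>1$ forms its own bin. Color the remaining queries greedily with at most $2\Delta$ colors, so that queries of the same color have disjoint supports. This is possible because each support meets at most $2(\Delta-1)$ others. Within each color, fill a bin until the sum of its $b_j^2$ reaches $1$, and then start another. This creates at most $2\Delta+\sum_jb_j^2$ bins, each with $\sum b_j^2\le2$.

Draw independent uniform signs $\zeta_j\in\{-1,1\}$. For each bin $P$, read the query $\sum_{j\in P}\zeta_jq_j$ once, obtaining $Y_P$. Set $Z_j:=\zeta_jY_P$ for $j\in P$.

*Cost.* A bin with $b_j>1$ has expected cost at most $4+\psi(b_j)^2\le5\psi(b_j)^2$. Every other bin has expected cost at most

$$2+2\,\mathbb E\cosh\Big(\sum_{j\in P}\zeta_j\theta_j\Big)=2+2\prod_{j\in P}\cosh\theta_j\le2+2\exp\Big(\tfrac12\sum_{j\in P}\theta_j^2\Big)\le2+2e.$$

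Since $b_j\le\psi(b_j)$, the cost bound follows.

*Error.* By Lemma 5.1, the noises $\xi_P$ are independent standard logistic variables conditionally on the signs. They are therefore independent of the signs. For $j\in P$, write $Z_j-\theta_j=F_j+F_j'$, where

$$F_j:=\zeta_j\Big(\xi_P+\sum_{i\in P,\,i<j}\zeta_i\theta_i\Big),\qquad F'_j:=\zeta_j\sum_{i\in P,\,i>j}\zeta_i\theta_i.$$

If we reveal all the noises and then the signs in increasing order, the $F_j$ are martingale differences with $\mathbb EF_j^2\le6$. Doob's $L^2$ inequality bounds the $L^2$ norm of $\max_k|\sum_{j\le k}a_jF_j|$ by $2\sqrt6\|a\|_2$.

If we reveal the signs in decreasing order, the $F'_j$ are martingale differences with $\mathbb E(F_j')^2\le2$. A prefix sum is a difference of two suffix sums, so the corresponding bound is $4\sqrt2\|a\|_2$. Finally, $2\sqrt6+4\sqrt2<11$. $\square$

### A.4. Proof of Lemma 5.3

Run $k:=\lceil32\ln((p+1)/\gamma)\rceil$ independent copies in rounds, giving each unfinished copy one query per round. Stop when at least $3k/4$ copies have finished, and return the coordinatewise median of their outputs.

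For the analysis, imagine that every copy is run to completion. Call a copy *slow* if its cost exceeds $8T$, which has probability at most $1/8$. By Hoeffding's inequality, the probability that at least $k/4$ copies are slow is at most $e^{-k/32}$. The same bound applies to the probability that at least $k/4$ copies are inaccurate on a given group.

With probability at least $1-\gamma$, none of these $p+1$ events occurs. The total cost is then at most $8Tk$. Moreover, for every group, fewer than one third of the finished copies are inaccurate, so all the medians are accurate. No independence between the cost and the error of a copy is needed. $\square$

### A.5. Proof of Lemma 5.4

There are at most $(nH)^2$ tests, and each uses fresh answers. By Hoeffding's inequality, with probability at least $1-\delta/4$, every frequency is within $1/50$ of its mean. We condition on any outcome of the tests with this property.

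Since $\sigma'>1/10$ on $[-2,2]$, a test with $|z|\le3/2$ satisfies $|x_u-x_v-z|\le1/5$. For the same reason, $z>3/2$ implies $x_u-x_v>1$, and $z<-3/2$ implies $x_u-x_v<-1$.

A new anchor has been tested against each of its neighbors in the list. By induction, the anchors are correctly ordered and their gaps $g_k$ exceed $1$. Since every $x_u$ lies in $[-R,R]$, there are at most $2R+1$ anchors. The searches therefore cost $O(nHL\ln(2+R))$.

Every attached item is within $2$ of its anchor. Applying Lemma 3.3(ii) to the vector that moves each attached item to its anchor, we get

$$U:=\sum_ke^{g_k/2}\le2\sum_k\psi(g_k)\le C(1+\Lambda_*).$$

If there is only one anchor, no trial is needed. Otherwise, consider one trial. Conditionally on $(Y_k)_k$, the averages are independent and unbiased, and their variances sum to at most

$$\sum_k\frac{4e^{Y_k/2}}{128\,\widehat U}=\frac1{32}.$$

By Kolmogorov's maximal inequality, all partial sums have error at most $1/2$ with probability at least $7/8$.

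Lemma 5.1 gives $\mathbb Ee^{(Y_i-Y_k)/2}\le(\pi/2)^2e^{(g_i-g_k)/2}$ for all $i,k$. Hence, $\mathbb E[\widehat Ue^{-Y_k/2}]\le(\pi/2)^2Ue^{-g_k/2}$. A reading of the $k$-th gap has expected cost at most $4e^{g_k}$, so the trial has expected cost at most

$$C\sum_ke^{g_k}\big(1+Ue^{-g_k/2}\big)\le CU^2.$$

By Lemma 5.3, with probability at least $1-\delta/4$, all anchor positions are found within $1/2$ at cost $O((1+\Lambda_*^2)\ln(1/\delta))$. The final error is at most $1/2+1/5\le1$. $\square$

### A.6. Proof of Lemma 5.5

Lengths are invariant under translation, so Lemma 3.3(ii) gives $w\le C(1+\Lambda_*)$. Accuracy of $y$ gives $|x_u-x_v|\le|y_u-y_v|+2\eta$, so the bounds supplied in both trials are valid.

**The blocks.** By Equation (9), $d_k\le1$, and either $d_k\le\eta$ or $m_kd_k\le n/w$. Since $\sum_kd_k\le\Lambda(y)\le w$, we have

$$\sum_km_kd_k^2\le nH\eta^2+\frac nw\sum_kd_k\le nH\eta^2+n.\tag{14}$$

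For $k<K$, the first item of $B_{k+1}$ was rejected from $B_k$. Thus, $\ell_k$ exceeds the threshold in Equation (9) with $m=m_k+1\le2m_k$. Recalling that $\ell_K=1$, we obtain for every $k$:

$$\ell_k\ge\max\{\eta,d_k\},\qquad\text{and}\qquad\ell_k\ge1\ \text{ or }\ m_k\ell_k\ge\frac n{2w}.\tag{15}$$

For $k<K$, write $\ell_k=g_k+d_k$, where $g_k$ is the $y$-distance between $B_k$ and $B_{k+1}$. Equation (6) gives

$$\sum_{k\le K}\psi(\ell_k)\le\psi(1)+e^{1/2}\sum_{k<K}\big(\psi(g_k)+d_k\big)\le\psi(1)+e^{1/2}\Lambda(y)\le2w.\tag{16}$$

Finally, the values of $x$ on a block lie in an interval of length $3$. The value of a uniformly chosen item of the block therefore has variance at most $9/4$.

**The local trial.** For each permutation, an item occurs once in the first position and once in the second. The load is thus at most $2nt$. All bounds are at most $3$, and $\psi(b)\le Cb$ on $[0,3]$. By Lemma 5.2 and Equation (14), the expected cost is at most

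$$Ct\Big(n+\sum_km_k(d_k+2\eta)^2\Big)=O\big(n/\eta^2+nH\big).$$

Fix $u\in B_k$. The average of the $t$ true values $x_u-x_{\pi(u)}$ has mean $x_u-\mu_k$ and standard deviation at most $3/(2\sqrt t)$. Conditionally on the permutations, Equation (8) bounds the additional error from the readings by $11/\sqrt t$ in $L^2$. The total $L^2$ error is at most $13/\sqrt t$.

**The global trial.** There is nothing to estimate if $K=1$. Otherwise, Equation (16) gives $\sum_k\beta_k\le4w$, and hence

$$t_k\le\frac{8tw}{\beta_k},\qquad\sum_k\frac1{t_k}\le\frac1t.\tag{17}$$

Let $b_k:=\ell_k+d_{k+1}+2\eta$. By Equations (6) and (15),

$$\psi(b_k)\le e^{3/2}\big(\psi(\ell_k)+3\ell_{k+1}\big)\le C\beta_k.$$

Therefore, $\sum_kt_k\psi(b_k)^2\le Ctw\sum_k\beta_k\le Ctw^2$.

We next bound the load. Block $B_k$ supplies at most two cyclic sequences, each of length at most $8tw/\ell_k$. We distinguish the two cases of Equation (15).

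- By Equation (16), at most $2w$ blocks have $\ell_k\ge1$. Their items occur at most $32tw^2$ times in total.
- In any other block, each item occurs at most $2\big(8tw/(m_k\ell_k)+1\big)\le32tw^2/n+2$ times.

A stage has $n$ items, so the load is at most $64tw^2+2n$. By Lemma 5.2, the expected cost is $O(w^2/\eta^2+n)$.

It remains to bound the error. Condition on the orderings, and apply Equation (8) with weight $1/t_k$ on each query between $B_k$ and $B_{k+1}$. By Equation (17), the largest reading error of a partial sum has $L^2$ norm at most $11/\sqrt t$.

There is also a sampling error. In a cyclic sequence from a block, the deviations from the block mean cancel over each complete cycle. The remaining terms are a sample without replacement of size at most $t_k$, so their sum is centered and has variance at most $9t_k/4$. Consequently, the average of $x_{u_j}-x_{v_j}$ has mean $\mu_{k+1}-\mu_k$ and variance at most $9/(2t_k)$.

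These averages are independent over $k$. By Doob's inequality and Equation (17), the largest sampling error of a partial sum has $L^2$ norm at most $2\sqrt{9/(2t)}<5/\sqrt t$. The largest total error therefore has $L^2$ norm at most $16/\sqrt t$.

**Conclusion.** Since $t\ge2^{15}/\eta^2$, an error with $L^2$ norm at most $16/\sqrt t$ exceeds $\eta/4$ with probability at most $1/8$. Lemma 5.3 thus applies to the local trial with $p=nH$ and to the global trial with $p=1$. With probability at least $1-\gamma$, every $x_u-\mu_1$ is estimated within $\eta/2$, at cost

$$O\Big(\big(w^2/\eta^2+n\big)\ln(1/\gamma)+\big(n/\eta^2+nH\big)\ln(nH/\gamma)\Big).$$

Substituting $w\le C(1+\Lambda_*)$ completes the proof. $\square$

### A.7. Proof of Theorem 5.6

Every reading stops almost surely, and so does `JRE`. Apply Lemma 5.4, and then apply Lemma 5.5 conditionally on the past at each call. The total failure probability is at most $\delta/2+\sum_i\delta/(4i^2)<\delta$. On the complementary event, the output is $2^{-J}$-accurate, so $\mathcal H(r,\widehat r)\le\varepsilon$.

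The cost of `Initialize` is within Equation (10). For every $z\ge2$,

$$\sum_{i=1}^J4^{J-i}\ln(4i^2z)\le C\varepsilon^{-2}\ln z.$$

Taking $z=1/\delta$ and $z=nH/\delta$ shows that the terms of Lemma 5.5 containing $\eta^{-2}$ sum to $O\big((\Lambda_*^2\ln(1/\delta)+nL)/\varepsilon^2\big)$.

The remaining terms sum to $O\big(nHJL+nHJ\ln(1+J)\big)$. If $J\le H$, then $\ln(1+J)\le L$. If $J>H$, then $nHJ\ln(1+J)\le nJ^3\le Cn/\varepsilon^2$. Since $J\le C\ln(2/\varepsilon)$, Equation (10) follows in both cases. $\square$

## B. Related Works

This appendix compares our results with earlier work and records where our tools come from.

**Compatible Reward Identification.** The problem, the Hausdorff criterion, the query vectors, and the index are due to Drago et al. (2026). They also observe that comparisons with probability near $1/2$ are the most useful ones for this task. To our knowledge, Equation (2) is the best bound previously stated for the problem. Their results on deterministic preferences concern a different feedback model, which we do not address.

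**Estimation of BT Scores.** On a given comparison graph, the estimation error is governed by effective resistances (Hendrickx et al., 2019; Chen, 2023). Chen also shows that sufficiently many comparisons between nearby items determine long-range differences accurately. Our global trial relies on a related averaging effect. Chierichetti et al. (2026) learn multinomial logit models by approximate sorting and clustering, and our anchors are a construction of the same kind. Their target is the choice probabilities, for which large score gaps need not be measured. Applying any of these methods to each stage gives a stagewise algorithm, which must pay the factor $H$ in Theorem 4.2.

**Experimental Design.** Our model is a logistic model of dimension $d=(n-1)H$ with exponentially many queries. Adaptive designs for general logistic models are studied by Jun et al. (2021), Mason et al. (2022), and Zhao & Jun (2026). The identification guarantees of Jun et al. and of Zhao and Jun are expressed through design problems over all queries, and they do not give the value of those problems in our setting. Their confidence bound requires at least order $d^2$ samples. Their warm-up also scales with the inverse of the smallest variance of any query, which can be of order $e^{HR}$ here. Mason et al. reduce the warm-up cost. Our design is explicit, and its additive term is nearly linear in $d$.

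Measuring many objects together with different signs is the classical idea of a weighing design (Hotelling, 1944). In choice experiments, Street & Burgess (2004) construct pairs that vary many attributes, Huber & Zwerina (1996) advocate balancing the utilities, and Graßhoff & Schwabe (2008) show that optimal designs change substantially with the unknown utilities.

**Technical Tools.** Unbiased sequential estimation of log odds with uniformly bounded variance is due to Mendo (2024). Huber (2017) uses exponential clocks to make an error distribution independent of the unknown parameter. Lemma 5.1 is a variant of these constructions. The median trick appears in Jerrum et al. (1986), and phases of geometrically increasing accuracy are standard in sequential design (Fiez et al., 2019). The trial in `Initialize` is a Neyman allocation based on a pilot sample. The lower bounds use standard change-of-measure, hypercube, and counting arguments. Our contributions are the length, the joint reading of queries across stages, the block design, and the resulting upper and lower bounds.
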